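\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Err}{\mathcal{E}_\delta}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ea}{E^{\bar a}}

\title{\bf The probability of a wrong survival-incorporated median under true and estimated propensity scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The survival-incorporated median summarizes a clinical outcome by ranking death below every score. Its inverse probability of treatment weighted (IPTW) estimator has a smaller asymptotic variance with the estimated propensity score than with the true one. We ask whether estimating the propensity score also makes a wrong median less likely. For every logistic propensity score that is not constant, we construct an outcome distribution for which estimation lowers the variance but multiplies the probability of missing the median by a factor exponential in the sample size. Every estimator that is consistent without restrictions on the propensity score shares this loss. In the worst case over outcome distributions, however, knowing the propensity score does not improve the error exponent. For point treatment and tolerances of up to 12.5 percentile points, one estimator attains the exact minimax exponent of an oracle that knows the propensity score and the covariate distribution. It needs neither, and it uses no outcome model, density, or uniform overlap. For a fixed tuning constant, we match the oracle's finite-sample bound, up to a model-complexity factor, at every tolerance and for time-varying treatments with death between visits.
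\end{abstract}

\section{Introduction}

\subsection{Background}

When participants die before their outcome is assessed, death and the clinical outcome can be ranked on one scale. Xiang et al.\ (2024) estimate quantiles of this composite outcome by IPTW, and show that fitting a logistic model for the propensity score lowers the asymptotic variance. The same phenomenon is well known for means (Robins et al., 1994; Hirano et al., 2003; Henmi and Eguchi, 2004). Knowledge of the propensity score also leaves the efficiency bound for the average treatment effect unchanged (Hahn, 1998).

Known exceptions involve small samples or large models. True weights can give a smaller finite-sample variance (Herren and Hahn, 2023), and estimated weights can be biased in high dimensions (Su et al., 2023). Knowing the treatment mechanism matters when it is unrestricted or has many parameters (Robins and Ritov, 1997; Ma et al., 2022). The exception in this article persists as the sample size grows, even with a single binary covariate.

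Tail bounds for weighted estimators have been studied in off-policy evaluation. In the spirit of Catoni (2012), Sakhi et al.\ (2024) obtain sub-Gaussian bounds by smoothing known weights logarithmically. Behnamnia et al.\ (2025) allow inexact propensity scores, with a bound that depends on their error. To our knowledge, the exact minimax error exponent has not been attained with an unknown propensity score.

Our proofs use three classical ideas: the change of measure of Bahadur (1960), Hellinger tests between convex hypotheses (Le Cam, 1973; Birg\'e, 1984), and the aggregation of pairwise tests (Birg\'e, 2006; Goldenshluger et al., 2015). The new difficulty is to construct tests between two \emph{different} propensity scores such that each side keeps its own optimal error bound, whatever the covariate distribution.

\subsection{Motivating question}

The outcome in the application of Xiang et al.\ (2024) is the change in an integer test score. It has no density, so their variance comparison does not apply. The estimated median is typically exactly right, except on an event of exponentially small probability. Mean square error is also a poor criterion here: the estimate equals ``death'' with positive probability, so its mean square error depends on the arbitrary number assigned to death.

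The probability of reporting a wrong median has neither defect. We ask (i) whether estimating the propensity score lowers this probability, and (ii) whether the best guarantee available with the true propensity score can be obtained without it.

Section 2 gives the setting, Section 3 the estimators, and Section 4 the results. Section 5 has two examples, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Setting, definition, and assumptions}

\subsection{Setting and notation}

We observe $N$ independent and identically distributed participants. At visits $k=0,\dots,K$, those alive have covariates $L_k$ measured and then receive a binary treatment $A_k$. The composite outcome $\tilde Y$ takes values in $[y_0,\infty)$, where $y_0$ codes death. For a fixed regimen $\bar a$, let $F$ be the distribution function of the potential outcome $\tilde Y^{(\bar a)}$, and let $q=\inf\{y:F(y)\ge 1/2\}$.

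For a living participant who has followed $\bar a$ so far, $\pi_k$ is the probability of $A_k=a_k$ given the covariate history. Let $M\le K$ be the last visit at which the participant is alive, and put
\[
\Pi_{-1}=1,\qquad \Pi_k=\pi_0\cdots\pi_k,\qquad \Pi=\Pi_M,\qquad w=\mathbf 1\{\bar A_M=\bar a_M\}/\Pi .
\]
We call participants with $w>0$ \emph{followers}. The \emph{design} is the joint law of all variables up to and including the last treatment decision. For point treatment ($K=0$, $a=1$), the design is the law of $(L,A)$, the weight is $w=A/\pi(L)$, and death is part of the outcome.

Let $S_i(y)=2\cdot\mathbf 1\{\tilde Y_i\le y\}-1$. The estimators we construct have the form
\begin{equation}\label{inv}
\hat q=\inf\{y\ge y_0:\Psi(y)\ge0\},\qquad \inf\emptyset=\infty,
\end{equation}
where $\Psi$ depends on $y$ only through the signs $S_i(y)$ and is nondecreasing in each. The IPTW median uses $\Psi=\sum_i w_iS_i$, with true or estimated weights.

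\subsection{Definition of a wrong median}

\begin{definition}[$\delta$-error]
For $0<\delta<1/2$, an estimator makes a $\delta$-error on the event
\[
\Err(\hat q)=\{F(\hat q)\le 1/2-\delta\}\cup\{F(\hat q-)\ge 1/2+\delta\}.
\]
\end{definition}

For a continuous outcome, the estimate then misses the median by at least $100\delta$ percentile points. For an integer score with $F(q-)\le1/2-\delta$ and $F(q)\ge1/2+\delta$, the event is exactly $\{\hat q\ne q\}$. Throughout, $\mu=2\delta$ and $R_\kappa(x)=\sqrt{x^2+\kappa^2}$. Our bounds involve
\begin{equation}\label{B}
B(\kappa)=E\sqrt{1+\kappa^2w^2}-\mu\kappa,\qquad B^*=\min_{\kappa>0}B(\kappa),
\end{equation}
which depend only on $\delta$ and the design.

\subsection{Assumptions}

\begin{assumption}[Consistency and No Unmeasured Confounding]
As long as a participant follows $\bar a$, the observed covariates, survival, and outcome equal their counterfactual values under $\bar a$. Given the observed past, each treatment decision of such a participant is independent of the entire counterfactual path.
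\end{assumption}

\begin{assumption}[Positivity]
Every $\pi_k$ takes values in $(0,1)$.
\end{assumption}

\begin{assumption}[Propensity score model]
The propensity score $\pi=(\pi_0,\dots,\pi_K)$ belongs to a known class $\cM$. For each $\varepsilon>0$, this class contains a finite $\varepsilon$-net, of size $\cN(\varepsilon)$, for the distance $\sup\sum_k|\logit\pi_k-\logit\pi_k'|$, where the supremum is over covariate histories.
\end{assumption}

Assumptions 1 and 2 are in force throughout. A logistic model with bounded covariates and a compact parameter set in $\mathbb R^p$ has $\cN(1/N)\le CN^p$. Assumption 3 also allows H\"older balls for $\logit\pi_k$ on a bounded domain, of any smoothness and in any dimension.

By Assumption 1, the data up to the first deviation from $\bar a$ can be generated in two steps (Robins, 1986). First draw the counterfactual path; $\Ea$ denotes expectation over this draw. Then let the first deviation occur at visit $k\le M$ with probability $\Pi_{k-1}-\Pi_k$, and never with probability $\Pi$. In particular,
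\begin{equation}\label{B2}
E(wS)=\Ea S,\qquad B(\kappa)=\Ea\{1-\Pi+R_\kappa(\Pi)\}-\mu\kappa .
\end{equation}

\section{Estimation with an unknown propensity score}

\subsection{Point treatment settings}

\emph{Tilted likelihood.} Fix $\kappa>0$. For $\pi\in\cM$, define
\[
\ell_\pm(\pi,y)=\sum_{i=1}^N\Big[A_i\log\{R_\kappa(\pi(L_i))\pm\kappa S_i(y)\}-(1-A_i)\chi(\pi(L_i))\Big],\qquad
\chi(x)=\int_0^x\frac{z\,dz}{(1-z)R_\kappa(z)}.
\]
The tilted likelihood estimator is \eqref{inv} with
\begin{equation}\label{tilt}
\Psi(y)=\sup_{\pi\in\cM}\ell_+(\pi,y)-\sup_{\pi\in\cM}\ell_-(\pi,y).
\end{equation}
Thus the propensity score is fitted twice, and the estimate is the point at which the two maxima cross. At $\kappa=0$, both $\ell_\pm$ equal the usual Bernoulli log-likelihood, and the derivative of $\ell_+-\ell_-$ in $\kappa$ is $2\sum_iA_iS_i/\pi(L_i)$. In this sense \eqref{tilt} deforms the estimating equation of Xiang et al.\ (2024).

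\emph{Removing the tuning constant.} The best $\kappa$ depends on the unknown design, so we let it compete along with $\pi$. Put $\kappa_{\max}=\mu/\sqrt{1-\mu^2}$. A \emph{candidate} is a pair $j=(\pi,\kappa)$, with $\pi$ in an $\varepsilon$-net of $\cM$ and $\kappa\in\{\kappa_{\max}/N,2\kappa_{\max}/N,\dots,\kappa_{\max}\}$. Write $T(x,\kappa)=R_\kappa(x)-\mu\kappa$. For candidates $j=(\pi,\kappa)$ and $j'=(\pi',\kappa')$, set
\begin{equation}\label{const}
\bar\kappa=\frac{\kappa+\kappa'}2,\quad d=\frac{\kappa'-\kappa}2,\quad \lambda=\bar\kappa-\frac32d^2,\quad
\beta=\frac{\mu-\bar\kappa/R_{\bar\kappa}(1)}{T(1,\bar\kappa)},\quad t=e^{\arcsinh(\beta d)} .
\end{equation}
With $x=\pi(L)$ and $x'=\pi'(L)$, let $H=1-x+T(x,\kappa)-t\,T(\sqrt{xx'},\lambda)$ and
\begin{equation}\label{phi1}
\varphi_{jj'}=A\log\frac{x}{t\{R_\lambda(\sqrt{xx'})-\lambda S\}}+(1-A)\log\frac{1-x}{H}.
\end{equation}
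Lemma 5 shows that $\lambda$ and $H$ are positive when $\delta\le1/8$. The \emph{adaptive estimator} is \eqref{inv} with
\begin{equation}\label{tour}
\Psi(y)=\max_j\min_{j'}\sum_{i=1}^N\varphi_{jj',i}(y).
\end{equation}

\subsection{Time-varying settings}

Fix $\kappa>0$, and take as candidates the pairs $(\pi,\kappa)$ with $\pi$ in an $\varepsilon$-net. For a participant who deviates from $\bar a$, the later factors of $\Pi$ are unobserved. We therefore use contributions that telescope over the visits. Put $G(x)=R_\kappa(x)-x$ and
\[
Z(x,x')=\frac{R_\kappa(x)+R_\kappa(x')}2-\frac{\{G(x)-G(x')\}^2}{8\kappa},\qquad U(x,x')=Z(x,x')-G(x).
\]
The \emph{time-varying estimator} is given by \eqref{inv} and \eqref{tour}, with
\begin{equation}\label{phi2}
e^{-\varphi_{jj'}}=
\begin{cases}
\dfrac{R_\kappa(\sqrt{\Pi\Pi'})-\kappa S}{\Pi}&\text{for a follower, dead or alive},\\[3mm]
\dfrac{U(\Pi_{k-1},\Pi'_{k-1})-U(\Pi_k,\Pi'_k)}{\Pi_{k-1}-\Pi_k}&\text{if the first deviation is at visit }k.
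\end{cases}
\end{equation}
Here $\Pi_k$ and $\Pi_k'$ are computed from candidates $j$ and $j'$. Lemma 4 shows that the second ratio is positive.

\section{Statistical properties}

We first record the benchmark for a known design. It is an explicit instance of the Le Cam--Birg\'e theory.

\begin{proposition}[Known propensity score]
(i) The weighted median with weights $\arcsinh(\kappa w_i)$ satisfies $P(\Err)\le2B(\kappa)^N$.

(ii) Fix a design with no deaths before the last treatment decision; this includes every point treatment design. Every estimator, even one that uses the design, satisfies
\[
\sup P(\Err)\ge\tfrac12(B^*)^N\exp\big\{-\sqrt{2N(1/B^*-1)}\big\},
\]
where the supremum is over conditional laws of the composite outcome.
\end{proposition}

The oracle's minimax exponent is therefore $-\log B^*$. It is always positive, and it is at least $2\delta^2/E(w^2)$ because $\sqrt{1+z}\le1+z/2$.

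For point treatment with a logistic propensity score, suppose that $F$ has a positive continuous density $f$ near $q$. By Theorems 3 and 4 of Xiang et al.\ (2024), the IPTW median has asymptotic variance $\tilde V/f(q)^2$ with the true propensity score and $V/f(q)^2$ with the maximum likelihood fit. Here
\begin{equation}\label{D}
V=\tilde V-D^\top I^{-1}D,\qquad D=E\big[LA\{1-1/\pi(L)\}(\mathbf 1\{\tilde Y\le q\}-1/2)\big],
\end{equation}
and $I$ is the logistic information matrix.

Call an estimator \emph{universally consistent} if it converges in probability to $q$ whenever the median is unique and the propensity score is continuous and bounded away from 0 and 1. For a covariate with finitely many values, this is consistency in the saturated logistic model.

\begin{theorem}[Reversal of the variance comparison]
Consider a point treatment design in which $L$ is bounded and contains an intercept, $E(LL^\top)$ is nonsingular, and $\logit\pi(L)=\theta^{*\top}L$ is not almost surely constant. Fix $\delta\in(0,1/2)$. Let $\tilde q$ be the IPTW median with the true propensity score. Let $\hat q$ be either the IPTW median with the logistic maximum likelihood fit or any universally consistent estimator.

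(i) There is an outcome law, with a positive continuous density near $q$, for which $V<\tilde V$ and yet
\[
\liminf_{N\to\infty}\frac1N\log\frac{P\{\Err(\hat q)\}}{P\{\Err(\tilde q)\}}>0 .
\]

(ii) There is an outcome law for which $\liminf_N N^{-1}\log P(\Err)>\log B^*$ for both $\tilde q$ and $\hat q$.

Neither law depends on the choice of $\hat q$.
\end{theorem}

Part (i) answers our first question in the negative. For a saturated model, it shows that no consistent replacement for IPTW, doubly robust or otherwise, removes the loss. Part (ii) shows that none of these estimators is minimax. The next two theorems answer the second question.

\begin{theorem}[Unknown propensity score]
Under Assumption 3, for all $N$, $\kappa>0$, $\varepsilon>0$, and $\delta\in(0,1/2)$:

(i) for point treatment, the tilted likelihood estimator satisfies $P(\Err)\le2\,\cN(\varepsilon)e^{N\varepsilon}B(\kappa)^N$;

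(ii) for any number of visits, with death possible in every interval, the time-varying estimator satisfies $P(\Err)\le2\,\cN(\varepsilon)e^{3N\varepsilon}B(\kappa)^N$.
\end{theorem}

\begin{theorem}[Exact adaptation to the design]
For point treatment, under Assumption 3 and for $\delta\le1/8$, the adaptive estimator satisfies
\[
P(\Err)\le4N\,\cN(\varepsilon)\,e^{3N\varepsilon}\,(B^*)^N
\]
for every $N$, covariate law, and outcome law. If $\varepsilon=\varepsilon_N\to0$ with $\log\cN(\varepsilon_N)=o(N)$, then for every design with $\pi\in\cM$,
\[
\lim_{N\to\infty}\frac1N\log\sup P(\Err)=\log B^*,
\]
with the supremum as in Proposition 1.
\end{theorem}

In both theorems, $B(\kappa)$ and $B^*$ belong to the \emph{true} design, not to the worst design in the model. For a logistic model, taking $\varepsilon=1/N$ shows that ignorance of the entire design multiplies the oracle's bound by $O(N^{p+1})$. To compare two regimens, one applies the estimator to each and adds the two error bounds.

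\section{Examples}

\subsection{Good overlap}

Take $P(L=1)=0.6$, $\pi(0)=0.3$, and $\pi(1)=0.7$, the baseline design in the time-varying simulation of Xiang et al.\ (2024). The constant $\kappa=0.1$ is optimal for $\delta\approx0.106$, where $B^*\approx0.9896$. The two oracle weights have ratio $2.30$, against $2.33$ for IPTW. Theorem 1 applies, but the required change in the weights is small.

\subsection{Poor overlap in a small subgroup}

Both IPTW medians can retain an arbitrarily small fraction of the optimal exponent. Let $L$ be binary, with $P(L=1)=r\in(\mu/2,\mu)$, $\pi(1)=\alpha$, and $\pi(0)=1/2$. By \eqref{B2}, $B(\kappa)\le1+r\kappa+\kappa^2-\mu\kappa$, so
\[
-\log B^*\ge(\mu-r)^2/4\qquad\text{for every }\alpha .
\]
Fix a threshold $y$, and let $E\{S(y)\mid L=l,A=1\}=s_l$. Choose $s_1<1$ so close to 1 that $r(1+s_1)>\mu$ and $s_0=(\mu-rs_1)/(1-r)\in(0,1)$. Then $F(y)=1/2+\delta$.

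Now alter this law so that all treated participants with $L=1$ have $S(y)=-1$. Under the altered law, both IPTW estimating functions at $y$, divided by $N$, converge to $\mu-r(1+s_1)<0$. Both estimates then exceed $y$, which is a $\delta$-error for the original law. The Kullback--Leibler divergence of the altered law from the original is $r\alpha\log\{2/(1-s_1)\}$. By \eqref{com} below, this bounds both IPTW exponents, and it tends to zero with $\alpha$.

\section{Discussion}

For the probability of a wrong survival-incorporated median, the value of the true propensity score depends on the criterion. At particular outcome laws it gives an exponential advantage that no universally consistent estimator can recover. For the minimax exponent it gives no advantage, provided that the usual plug-in step is replaced.

The results have limitations. Optimality is proved only for the median. Theorem 3 requires point treatment and $\delta\le1/8$, a constant that we have not optimized. Outside that range, Theorem 2 attains $B^*$ only when $\kappa$ is its minimizer. When deaths precede the last treatment decision, Theorem 2 matches the bound for a known propensity score, but we do not claim that this bound is minimax.

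With a fixed tuning constant or tolerance, our estimators need not converge to the exact median of a continuous outcome. By Theorem 1(ii), universal consistency is incompatible with the optimal exponent. Finally, \eqref{tour} is expensive to compute in large models, and we have not studied the estimators by simulation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22.

Behnamnia, A., Aminian, G., Aghaei, A., Shi, C., Tan, V. Y. F., and Rabiee, H. R. (2025). Log-sum-exponential estimator for off-policy evaluation and learning. arXiv:2506.06873.

Birg\'e, L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probab. Math. Statist.} 3.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

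Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Statist.} 9. arXiv:1311.6765.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. \emph{Biometrika} 91.

Herren, A. and Hahn, P. R. (2023). On true versus estimated propensity scores for treatment effect estimation with discrete controls. arXiv:2305.11163.

Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

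Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inform. Theory} 68. arXiv:2101.07781.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

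Xiang, Q., Sebastiani, P., Perls, T. T., Andersen, S. L., Ukraintseva, S., Thinggaard, M., and Lok, J. J. (2024). Estimating treatment effects from observational data under truncation by death using survival-incorporated quantiles. arXiv:2407.00846.
\par}

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

\subsection{Proof of Proposition 1: known propensity score}

Let $C_+=\{y\ge y_0:F(y-)<1/2+\delta\}$ and $C_-=\{y\ge y_0:F(y)\le1/2-\delta\}$. Put $S^\pm=2\cdot\mathbf 1\{\tilde Y\in C_\pm\}-1$, and let $\Psi^\pm$ be $\Psi$ evaluated at the signs $S_i^\pm$.

\begin{lemma}
We have $\Ea S^+\ge\mu$ and $\Ea S^-\le-\mu$. For an estimator of the form \eqref{inv},
\[
\Err\subset\{\Psi^+<0\}\cup\{\Psi^-\ge0\}.
\]
\end{lemma}

\emph{Proof:} Both sets are initial intervals of $[y_0,\infty)$. By continuity of measure, $C_-$ and the complement of $C_+$ each have $F$-probability at most $1/2-\delta$. If $\hat q\in C_-$, then $\Psi^-\ge\Psi(\hat q)\ge0$, because $\Psi$ is monotone in the signs and right-continuous in $y$. If $\hat q\notin C_+$, then $\Psi(y)<0$ on $C_+$. Take $y$ to be the largest observation in $C_+$, or $y_0$ if there is none, to obtain $\Psi^+<0$. \hfill$\square$

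\medskip
\emph{Proof of (i):} With $u=\arcsinh(\kappa w)$, we have $e^{\mp uS}=\sqrt{1+\kappa^2w^2}\mp\kappa wS$. Hence $Ee^{-uS^+}$ and $Ee^{uS^-}$ are at most $B(\kappa)$. Apply Markov's inequality and Lemma 1.

\medskip
\emph{Proof of (ii):} By \eqref{B2},
\begin{equation}\label{Bp}
B'(\kappa)=\Ea\{\kappa/R_\kappa(\Pi)\}-\mu
\end{equation}
increases strictly from $-\mu$ to $1-\mu$. Thus $B$ has a unique minimizer $\kappa^*>0$, and $B^*<1$. For $u=\arcsinh(\kappa^*w)$, the equation $B'(\kappa^*)=0$ reads $E(w\tanh u)=\mu$, and it gives $B^*=E\sech u$.

Take $y_0<0$ without loss of generality. Under $P_\pm$, given the design variables, let $\tilde Y$ be uniform on $(2,3]$ with probability $(1\pm\tanh u)/2$, and uniform on $(3,4]$ otherwise. Then $F(3)=1/2\pm\delta$. So $\hat q>3$ is a $\delta$-error under $P_+$, and $\hat q\le3$ is one under $P_-$. (Point masses at 3 and 4 would serve equally well.)

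Let $S=S(3)$. Let $Q$ reweight the design by $\sech u/B^*$ and make $S$ a fair sign. Then $dP_\pm/dQ=B^*e^{\pm uS}$, and $1+E_Qu^2/2\le E_Q\cosh u=1/B^*$. The sum of the two error probabilities is at least
\[
\int\min(dP_+^N,dP_-^N)=(B^*)^NE_Q\,e^{-|\sum_iu_iS_i|}\ge(B^*)^N\exp\big(-\sqrt{NE_Qu^2}\big),
\]
by Jensen's inequality and $E_Q(uS)=0$. \hfill$\square$

\subsection{Proof of Theorem 1: reversal}

We use the following change of measure. If $Q'\ll P$, $\log(dQ'/dP)$ is $Q'$-integrable, and $Q'^N(E_N)\to1$, then
\begin{equation}\label{com}
\liminf_N N^{-1}\log P^N(E_N)\ge-\mathrm{KL}(Q'\|P).
\end{equation}
To see this, intersect $E_N$ with the event that the log-likelihood ratio is at most $N(\mathrm{KL}+\eta)$. For each $\eta>0$, this event has $Q'$-probability tending to one by the Law of Large Numbers.

Let $S=S(3)$, and suppose that $E_P(S\mid L,A=1)=\tanh h$ for a bounded positive function $h$ of $L$. Put
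\[
B_h=E_Pe^{-AhS}=E(1-\pi+\pi\sech h),\qquad dQ=e^{-AhS}\,dP/B_h .
\]
Under $Q$, the sign $S$ is fair given $L$ and $A=1$, and the propensity score is
\[
\pi_Q=\frac{\pi}{1+(1-\pi)(\cosh h-1)} .
\]

\begin{lemma}
Let $g$ be a bounded function of $L$ that is not almost surely a multiple of $h$. There is a law $Q'$, equivalent to $P$ and with the same law of $(L,A)$ as $Q$, such that $E_{Q'}(AgS)<0$ and $\mathrm{KL}(Q'\|P)<-\log B_h$.
\end{lemma}

\emph{Proof:} By linear independence, some linear combination $b$ of $g$ and $h$ has $E_Q(Abg)=-1$ and $E_Q(Abh)=1$. Put $dQ'=(1+\eta AbS)\,dQ$ for small $\eta>0$. Since $S$ is fair, the law of $(L,A)$ is unchanged and $E_{Q'}(AgS)=-\eta$. Moreover,
\[
\mathrm{KL}(Q'\|P)=\mathrm{KL}(Q'\|Q)-E_{Q'}(AhS)-\log B_h=O(\eta^2)-\eta-\log B_h .
\]
This is less than $-\log B_h$ for small $\eta$. \hfill$\square$

\medskip
\emph{A lower bound for $\hat q$.} Let $h=\lambda/\pi$ with $\lambda>0$, or $h=\arcsinh(\kappa^*/\pi)$. Suppose that $F(3)=1/2+\delta$, and that treated outcomes above 3 are uniform on $(3,4]$. We claim that
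\begin{equation}\label{low}
\liminf_NN^{-1}\log P\{\Err(\hat q)\}>\log B_h .
\end{equation}
In both cases $h$ is decreasing in $\pi$ and $\pi h$ is nondecreasing. Therefore $\pi_Qh$ is a continuous, strictly increasing function of $\pi$, and it is not almost surely constant.

First let $\hat q$ be universally consistent, and apply Lemma 2 with $g=1/\pi_Q$. Under $Q'$, the counterfactual distribution function is below $1/2$ at 3, so the median is unique and exceeds 3. Hence $Q'^N(\hat q>3)\to1$. Since $\hat q>3$ is a $\delta$-error under $P$, \eqref{com} gives \eqref{low}.

Next let $\hat q$ be the IPTW median with the logistic fit. Since $\pi_Q$ is bounded away from 0 and 1, the expected logistic log-likelihood under $Q$ is strictly concave and tends to $-\infty$ as $|\theta|\to\infty$. Let $\pi^\dagger$ be the propensity score at its maximizer, so that
\[
E_Q\{(\pi_Q-\pi^\dagger)L\}=0 .
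\]
Suppose that $\pi^\dagger h$ equals a constant $c$ almost surely. Then $\pi_Q-\pi^\dagger=(\pi_Qh-c)/h$. This has mean zero because $L$ contains an intercept. By continuity and strict monotonicity, it has the sign of $\pi-\pi^\circ$ for some constant $\pi^\circ\in(0,1)$. Consequently,
\[
E_Q\{(\pi_Q-\pi^\dagger)(\logit\pi-\logit\pi^\circ)\}>0 .
\]
This contradicts the score equation, since $\logit\pi-\logit\pi^\circ$ is linear in $L$. So Lemma 2 applies with $g=1/\pi^\dagger$.

Under $Q'$, concavity makes the maximum likelihood estimate converge to the maximizer above. As $L$ is bounded, $N^{-1}\Psi(3)$ converges in probability to $E_{Q'}(AS/\pi^\dagger)<0$. Again $Q'^N(\hat q>3)\to1$, and \eqref{low} follows.

\medskip
\emph{Proof of (i):} Choose $\lambda>0$ with $E\tanh(\lambda/\pi)=\mu$. Put $h=\lambda/\pi$, $s=\tanh h$, and $z=\zeta(\pi-E\pi)$, where $0<\zeta<\tfrac12\tanh\lambda$. Given $L$, assign to $\tilde Y^{(1)}$ the probabilities
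\[
\frac{1-s}2,\qquad\frac s2+z,\qquad\frac s2-z,\qquad\frac{1-s}2
\]
on $[y_0,1]$, $(1,2]$, $(2,3]$, and $(3,4]$. Spread the last three masses uniformly. The first may be divided in any way between death and low scores, and the untreated outcomes are arbitrary.

Then $F(1)=1/2-\delta$, $F(3)=1/2+\delta$, $q=2$, and the density equals $\delta$ on $(1,3)$. The intercept coordinate of $D$ in \eqref{D} is $E\{(\pi-1)z\}=\zeta\operatorname{Var}(\pi)>0$. Hence $V<\tilde V$.

Given $L$ and $A=1$, the signs $S^\pm$ have means $\pm\tanh h$. Thus $Ee^{-\lambda wS^+}=Ee^{\lambda wS^-}=B_h$. Lemma 1 and Markov's inequality give $P\{\Err(\tilde q)\}\le2B_h^N$. Comparing this with \eqref{low} proves (i).

\medskip
\emph{Proof of (ii):} Use the law $P_+$ of Appendix A.1, for which $h=\arcsinh(\kappa^*/\pi)$ and $B_h=B^*$. The claim for $\hat q$ is \eqref{low}. Here $\pi h$ is strictly increasing in $\pi$, so Lemma 2 also applies with $g=1/\pi$. It gives $Q'^N(\tilde q>3)\to1$, and \eqref{com} proves the claim for $\tilde q$. \hfill$\square$

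\subsection{Proof of Theorem 2: unknown propensity score}

\emph{Proof of (i):} Write $R=R_\kappa$. For $x,x'\in(0,1)$ and $S=\pm1$, we first show that
\begin{equation}\label{key}
x\sqrt{\frac{R(x')-\kappa S}{R(x)+\kappa S}}+(1-x)e^{\{\chi(x)-\chi(x')\}/2}\le1-x+R(x)-\kappa S .
\end{equation}
Since $x^2=R(x)^2-\kappa^2$, the first term is the geometric mean of $R(x)-\kappa S$ and $R(x')-\kappa S$. It is thus at most $\{R(x)+R(x')\}/2-\kappa S$. It remains to show that
\[
z\longmapsto(1-x)e^{\{\chi(x)-\chi(z)\}/2}+R(z)/2
\]
is largest at $z=x$. Its derivative is $z\{1-r(z)\}/\{2R(z)\}$, where $r(z)=(1-x)e^{\{\chi(x)-\chi(z)\}/2}/(1-z)$. We have $r(x)=1$, and the derivative of $\log r$ is $[1-z/\{2R(z)\}]/(1-z)>0$. This proves \eqref{key}.

Evaluate $\ell_\pm$ at the signs $S^+$, and let $\pi$ be the true propensity score. Conditioning on $(L_i,\tilde Y_i^{(1)})$ and using \eqref{key} gives
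\[
E\exp\big[\{\ell_-(\pi')-\ell_+(\pi)\}/2\big]\le B(\kappa)^N\qquad\text{for every }\pi'\in\cM .
\]
With respect to $\logit x$, the derivatives of $\log\{R(x)\pm\kappa\}$ and $\chi(x)$ are $(1-x)\{1\mp\kappa/R(x)\}$ and $x^2/R(x)$. Both lie in $[0,2]$. If $\Psi^+<0$, some $\pi'$ in the net therefore has $\ell_-(\pi')-\ell_+(\pi)\ge-2N\varepsilon$. Markov's inequality and a union bound give
\[
P(\Psi^+<0)\le\cN(\varepsilon)e^{N\varepsilon}B(\kappa)^N .
\]
The same argument with the signs $-S^-$ bounds $P(\Psi^-\ge0)$. Lemma 1 completes the proof. \hfill$\square$

\medskip
Part (ii) requires two lemmas. For a candidate $j=(\pi^j,\kappa_j)$, let $P_j$ and $E_j$ refer to the true counterfactual law combined with the propensity score $\pi^j$. Let $B_j$ be the corresponding value of $B(\kappa_j)$.

\begin{lemma}
Suppose that there are $J$ candidates, and that each $\varphi_{jj'}$ is nondecreasing in $S$ and uses only the data up to the first deviation. Suppose that, for all $j$ and $j'$,
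\begin{equation}\label{det}
E_je^{-\varphi_{jj'}(S^+)}\le B_j,\qquad E_{j'}e^{\varphi_{jj'}(S^-)}\le B_{j'} .
\end{equation}
If $\pi^j$ is within $\varepsilon$ of the true propensity score, the estimator based on \eqref{tour} satisfies $P(\Err)\le2Je^{3N\varepsilon}B(\kappa_j)^N$.
\end{lemma}

\emph{Proof:} If $\Psi^+<0$, then $\sum_i\varphi_{jj',i}(S_i^+)<0$ for some $j'$. If $\Psi^-\ge0$, then $\sum_i\varphi_{j'j,i}(S_i^-)\ge0$ for some $j'$. Lemma 1 and \eqref{det} give $P_j(\Err)\le2JB_j^N$.

On each path, replacing the true propensity score by $\pi^j$ changes $\Pi$ and each $\Pi_{k-1}-\Pi_k$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Hence $P(\Err)\le e^{N\varepsilon}P_j(\Err)$. Finally,
\[
B(\kappa)=\Ea\Big\{\sum_{k\le M}(\Pi_{k-1}-\Pi_k)+\frac{\Pi^2}{R_\kappa(\Pi)+\kappa}\Big\}+(1-\mu)\kappa ,
\]
and each term grows by a factor of at most $e^{2\varepsilon}$. So $B_j\le e^{2\varepsilon}B(\kappa_j)$. \hfill$\square$

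\begin{lemma}
We have $U(1,1)=1$ and $Z(x,x')\ge R_\kappa(\sqrt{xx'})$. For $0<z<x$ and $0<z'<x'$,
\[
\{U(x,x')-U(z,z')\}\{U(x',x)-U(z',z)\}\ge(x-z)(x'-z'),
\]
and both factors on the left are positive.
\end{lemma}

\emph{Proof:} The identity $U(x,x)=x$ is immediate. For the other claims, we may take $\kappa=1$ by homogeneity. Write $x=\sinh(m-r)$ and $x'=\sinh(m+r)$, with $|r|\le m$. Then $1+xx'=\cosh^2m-\sinh^2r$, and
\[
Z=\cosh m\cosh r-\tfrac12e^{-2m}(\cosh r+1)(\cosh r-1)\ge\cosh m\cosh r-(\cosh r-1)\ge\cosh m .
\]
This proves the bound on $Z$.

For the last claim, move $(x,x')$ with velocity $(1+\xi,1-\xi)$, where $|\xi|<1$. Put $a=G(x)$ and $b=G(x')$, both in $(0,1]$. The derivatives of $-G$ at $x$ and $x'$ are $e_a=2a^2/(1+a^2)$ and $e_b=2b^2/(1+b^2)$. Define
\[
g=a-b,\qquad n=\frac{e_a+e_b}2=\frac{a^2+b^2+2a^2b^2}{(1+a^2)(1+b^2)},\qquad s=\frac{2(a+b)}{(1+a^2)(1+b^2)} .
\]
Then $e_a-e_b=gs$. We have $n\le s$ because $a,b\le1$. Also $s+n\le2$, which is equivalent to $(1-a)^2+(1-b)^2\ge0$. Hence $|s-1|+n\le1$.

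Let $v=\{e_a(1+\xi)-e_b(1-\xi)\}/2=gs/2+n\xi$, so that $|v|\le1$. Direct differentiation shows that $U(x,x')$ and $U(x',x)$ change at the rates $1+gv/2+v$ and $1+gv/2-v$. Their sum is positive. Their product is at least
\[
1+gv-v^2=1+\frac{g^2}4-\Big\{(s-1)\frac g2+n\xi\Big\}^2\ge1-\xi^2,
\]
by the Cauchy--Schwarz inequality and $(s-1)^2+n^2\le1$. Both rates are therefore positive. Integrate along the segment from $(z,z')$ to $(x,x')$, and apply the Cauchy--Schwarz inequality to the two integrals. \hfill$\square$

\medskip
\emph{Proof of (ii):} Condition on the counterfactual path. Under $P_j$, the deviation terms in \eqref{phi2} telescope up to the last visit $M$ at which the participant is alive. By Lemma 4, the conditional mean of $e^{-\varphi_{jj'}}$ is
\[
1-U(\Pi,\Pi')+R_\kappa(\sqrt{\Pi\Pi'})-\kappa S\le1+G(\Pi)-\kappa S .
\]
Under $P_{j'}$, Lemma 4 bounds the contribution of a deviation at visit $k$ to the conditional mean of $e^{\varphi_{jj'}}$ by $U(\Pi'_{k-1},\Pi_{k-1})-U(\Pi'_k,\Pi_k)$. Following the regimen contributes
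\[
\frac{\Pi\Pi'}{R_\kappa(\sqrt{\Pi\Pi'})-\kappa S}=R_\kappa(\sqrt{\Pi\Pi'})+\kappa S .
\]
The total is at most $1+G(\Pi')+\kappa S$. Averaging over paths gives \eqref{det}. Apply Lemma 3 with $J=\cN(\varepsilon)$. \hfill$\square$

\subsection{Proof of Theorem 3: exact adaptation}

The constants $\lambda$ and $t$ in \eqref{const} do not depend on the covariates. This is what allows the next pointwise inequality to be integrated against an unknown covariate law.

\begin{lemma}
Let $\mu\le1/4$, $\kappa,\kappa'\in(0,\kappa_{\max}]$, and $x,x'\in(0,1)$. With $\lambda$ and $t$ from \eqref{const} and $T_0=T(\sqrt{xx'},\lambda)$, put
\[
H=1-x+T(x,\kappa)-tT_0,\qquad H'=1-x'+T(x',\kappa')-T_0/t .
\]
Then $\lambda$, $H$, and $H'$ are positive, and $HH'\ge(1-x)(1-x')$.
\end{lemma}

\emph{Proof:} Write $x=\bar x-\xi$, $x'=\bar x+\xi$, and $u=1-\bar x$, so that $|\xi|<u<1$. Put
\[
R=R_{\bar\kappa}(\bar x),\quad c=\bar x/R,\quad\sigma=\bar\kappa/R,\quad R_1=R_{\bar\kappa}(1),\quad\sigma_1=\bar\kappa/R_1,\quad\bar T=T(\bar x,\bar\kappa),\quad\gamma=\sqrt{1-\mu^2}.
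\]
We have $c^2+\sigma^2=1$, $\gamma\ge0.96$, $\bar\kappa\le0.26$, and $|d|\le\min(\bar\kappa,0.13)$. Hence $\omega=3d^2/2\le0.2\bar\kappa$, and $\lambda=\bar\kappa-\omega>0$.

Since $\bar\kappa\le\kappa_{\max}$, we have $\sigma_1\le\mu$, and $T(1,\cdot)$ decreases on $[0,\bar\kappa]$. Therefore $0<\bar T\le1$ and
\[
0\le\beta=\frac{\mu-\sigma_1}{R_1(1-\mu\sigma_1)}\le\mu .
\]
It follows that $t^{\pm1}=\sqrt{1+\beta^2d^2}\pm\beta d\le1\pm\beta d+\mu^2d^2/2\le\nu$, where $\nu=1.04$.

\emph{Step 1: lower bounds for $H$ and $H'$.} The vectors $(x,\kappa)$ and $(x',\kappa')$ have length at most $1/\gamma$. Their components along $(c,\sigma)$ are $R\mp(c\xi+\sigma d)$, and their orthogonal components have absolute value $|cd-\sigma\xi|$. The identity $|z|-z_\parallel=z_\perp^2/(|z|+z_\parallel)$ gives
\begin{align*}
T(x,\kappa)&\ge\bar T-c\xi-(\sigma-\mu)d+\gamma(cd-\sigma\xi)^2/2,\\
T(x',\kappa')&\ge\bar T+c\xi+(\sigma-\mu)d+\gamma(cd-\sigma\xi)^2/2 .
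\end{align*}
Also $xx'+\lambda^2=R^2-\xi^2-2\bar\kappa\omega+\omega^2\le R^2-\xi^2-1.8\bar\kappa\omega$. By concavity of the square root,
\[
T_0\le\bar T-\xi^2/(2R)-0.9\sigma\omega+\mu\omega .
\]
Combining these bounds with those on $t^{\pm1}$ yields
\begin{equation}\label{HH}
H\ge u+\eta+\{(1-c)\xi-\Gamma d\},\qquad H'\ge u+\eta-\{(1-c)\xi-\Gamma d\},
\end{equation}
where $\Gamma=\sigma-\mu+\beta\bar T$ and
\[
2\eta=\gamma(cd-\sigma\xi)^2+\frac{\xi^2}{\nu R}+\Big(\frac{2.7\sigma}\nu-3\nu\mu-\mu^2\Big)d^2 .
\]

\emph{Step 2: the term in braces.} By the definition of $\beta$, $\Gamma=(\sigma-\sigma_1)-\beta(R_1-R)$. Since $R\ge\bar xR_1$, we have $0\le\sigma-\sigma_1\le\sigma u$. Also $0\le R_1-R\le u$. Thus $|\Gamma|\le ub$, where $b=\max(\sigma,\mu)$, and
\begin{equation}\label{br}
\{(1-c)\xi-\Gamma d\}^2\le\xi^2+uW,\qquad W=2(1-c)b|\xi d|+b^2d^2 .
\end{equation}

\emph{Step 3: $2\eta\ge W$.} First, $\gamma c\sigma+(1-c)b\le\sigma$. This is clear if $b=\sigma$. If $b=\mu$, it follows from $1-c\le\sigma^2$ and $\gamma c+\mu\sigma\le1$. Next, $2\sigma|\xi d|\le\xi^2/(\nu R)+\nu\sigma\bar\kappa d^2$, because $\sigma R=\bar\kappa$. Expanding the square in $2\eta$ and using these two facts gives
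\begin{align*}
2\eta-W&\ge\big\{\gamma(1-\sigma^2)+(2.7/\nu-\nu\bar\kappa)\sigma-3\nu\mu-\mu^2-b^2\big\}d^2\\
&\ge\big\{0.96(1-\sigma^2)+2.3\sigma-0.85-\max(\sigma^2,1/16)\big\}d^2 .
\end{align*}
The last expression in braces is concave in $\sigma$. It equals $0.0475$ at $\sigma=0$ and $0.45$ at $\sigma=1$, so it is positive on $[0,1]$.

By \eqref{br} and Step 3, the product of the two lower bounds in \eqref{HH} is at least
\[
u^2+2u\eta-\xi^2-uW\ge u^2-\xi^2=(1-x)(1-x')>0 .
\]
Their sum $2(u+\eta)$ is also positive, so both are positive. \hfill$\square$

\medskip
\emph{Proof of Theorem 3:} The function \eqref{phi1} is increasing in $S$. Since $t$ and $\lambda$ are constants and $\Ea S^+\ge\mu$,
\[
E_je^{-\varphi_{jj'}(S^+)}=E\{H+tR_\lambda(\sqrt{xx'})\}-t\lambda\Ea S^+\le E(H+tT_0)=B_j .
\]
By Lemma 5 and $\Ea S^-\le-\mu$,
\[
E_{j'}e^{\varphi_{jj'}(S^-)}=E\Big\{\frac{(1-x)(1-x')}H+\frac{R_\lambda(\sqrt{xx'})}t\Big\}+\frac\lambda t\Ea S^-\le E(H'+T_0/t)=B_{j'} .
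\]
So Lemma 3 applies, with $J=N\cN(\varepsilon)$.

By \eqref{Bp}, $|B'|\le1$ and $B'(\kappa_{\max})\ge0$. Hence $\kappa^*\le\kappa_{\max}\le0.26$. Moreover, \eqref{B2} gives $B(\kappa)\ge R_\kappa(1)-\mu\kappa\ge\sqrt{1-\mu^2}\ge0.96$. Some grid value $\kappa_j$ therefore satisfies
\[
B(\kappa_j)^N\le(B^*+0.26/N)^N\le e^{0.28}(B^*)^N\le2(B^*)^N .
\]
This proves the finite-sample bound. The limit follows from this bound and Proposition 1(ii). \hfill$\square$

\end{document}
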